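# Bayesian Covariate Adjustments in Randomized Experiments without Smoothness Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

With a known propensity score, the average treatment effect can be estimated efficiently however irregular the outcome regression is. Comparable results for Bayesian posteriors either assume a smooth regression or correct the posterior after it has been computed. This paper shows that neither is necessary. For experiments with bounded outcomes and a known propensity score bounded away from zero and one, we construct a proper prior that depends on the propensity score, but not on the data or the sample size. Its posterior is consistent, and satisfies a Bernstein–von Mises theorem with the efficient variance, whenever the conditional outcome density has finite relative entropy with respect to a fixed reference measure. For binary outcomes this covers every distribution. Its credible intervals are also asymptotically valid uniformly over all distributions whose conditional outcome density lies between two positive constants. Both results allow an arbitrary covariate distribution and impose no smoothness. Adding the inverse propensity score to a squared exponential Gaussian process prior yields the first property, but not the second.

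JEL Classification: C11, C14, C21

Keywords: *Treatment effects, Bernstein–von Mises theorem, Robins–Ritov example, uniform inference.*

## 1. INTRODUCTION

The analyst of a randomized experiment knows the propensity score. This knowledge leaves the efficiency bound for the average treatment effect unchanged (Hahn, 1998), but makes the bound much easier to reach. Rothe (2020) traces this to the fact that the efficient influence function keeps its mean when the outcome regression is replaced by any other function. The bias of a regression estimate may therefore vanish arbitrarily slowly, and heavy over-smoothing is harmless to first order.

Whether Bayesian inference can benefit in the same way is an old question. The propensity score factors out of the likelihood, and Robins and Ritov (1997) show that procedures which ignore it cannot be uniformly consistent. Their example has become a standard argument against nonparametric Bayesian methods; see Sims (2010), Robins and Wasserman (2012), Ritov et al. (2014) and Aronow et al. (2021) for discussion. A Bayesian can let the prior depend on the propensity score. To our knowledge, it has not been known whether any such prior gives efficient inference with reliable coverage when the regression is unrestricted.

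The closest result is due to Ray and van der Vaart (2020), who add a random multiple of the inverse propensity score to a Gaussian process prior; see also Ray and Szabó (2019). They prove a Bernstein–von Mises theorem, and note that they could not verify its conditions unless the true regression has more than $d/2$ derivatives in $d$ covariates. Breunig et al. (2025) allow less smoothness by recentering the posterior draws, and Yiu et al. (2025) also correct the draws. The output of these two methods is no longer a posterior. A parametric outcome model containing the inverse propensity score can imitate an augmented weighting estimator (Robins et al., 2015), but is in general neither efficient nor correctly calibrated under misspecification. There are also abstract constructions of priors with good convergence rates (Ritov et al., 2014, Section 7), and of priors with correct coverage on a finite parameter space at a given sample size (Müller and Norets, 2016).

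In this paper, we give a positive answer for bounded outcomes under strict overlap. We construct an explicit prior, a nested random effects model, and use its posterior without any correction. The posterior learns the data distribution, and is asymptotically normal with the efficient variance, at every distribution whose conditional outcome density has finite relative entropy. Its credible intervals have at least nominal asymptotic coverage uniformly over all distributions whose conditional outcome density is bounded above and away from zero by given constants. Over the same class, they are asymptotically never longer than the interval based on inverse probability weighting. The regression only needs to be measurable, and the dimension and distribution of the covariates are unrestricted.

The argument has two parts. First, a posterior draw of the treatment effect equals Rothe's estimator, evaluated at a posterior draw of the regression, plus noise that is approximately normal. If the prior over-smooths, the regression draws concentrate around a nonrandom function. That function can be far from the truth, but by Rothe's observation this does not displace the posterior of the treatment effect. Smoothness is thus required of the prior only. This part applies to a large class of series priors.

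Second, a correctly centered posterior can still have the wrong spread, as is typical under misspecification (Kleijn and van der Vaart, 2012). At every sample size there are regressions that the posterior has not yet learned, so uniform coverage requires control of the spread in exactly this case. We show that the coverage of a propensity-adjusted Gaussian process prior can be arbitrarily poor for this reason. Our prior shrinks the optimal covariate adjustment along a sequence of nested strata. A monotonicity argument shows that this form of shrinkage can only make the posterior too wide in the limit.

All our results are asymptotic. The prior over-smooths on purpose, and we do not claim that it estimates the regression at an optimal rate.

Section 2 describes the model and the prior, and Section 3 states the main result. Section 4 develops the underlying theory for general series priors, and Section 5 applies it to Gaussian processes. Section 6 concludes. Proofs are in the Appendix.

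## 2. SETUP

This section introduces the sampling model, recalls the efficiency bound, and defines the priors that we study.

2.1. **Model.** The data are an i.i.d. sample $\{(Y_i,T_i,X_i)\}_{i=1}^n$ from a distribution $P$. The outcome $Y$ lies in $[0,1]$, the treatment $T$ is binary, and the covariates $X$ lie in a standard Borel space $\mathcal X$, such as $\mathbb R^d$. Treatment is randomly assigned with probability $\pi(X)$, where $\pi$ is a known measurable function with values in $[\epsilon,1-\epsilon]$ for some $\epsilon>0$.

Given $(T,X)=(t,x)$, the outcome has a density $p(y|t,x)$ with respect to a fixed probability measure $\nu$ on $[0,1]$ that is not a point mass. For binary outcomes $\nu$ is uniform on $\{0,1\}$, and for continuous ones it can be Lebesgue measure. Let $\mu(t,x)$ and $v(t,x)$ be the mean and variance of $p(\cdot|t,x)$, and put $\Delta(x)=\mu(1,x)-\mu(0,x)$. The average treatment effect is $\tau(P)=\mathbb E(\Delta(X))$. We write $Pf$ and $\mathbb P_nf$ for the population and sample mean of a function $f$.

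2.2. **Efficiency Bound.** For a bounded function $h$ of the covariates, define

$$\psi(h)=H\,(Y-h(X)),\qquad H=H(T,X)=\frac{T}{\pi(X)}-\frac{1-T}{1-\pi(X)}.$$

Since $\mathbb E(H|X)=0$, we have

$$P\psi(h)=\tau(P)\quad\text{for every }h. \tag{2.1}$$

This is the robustness property emphasized by Rothe (2020). The variance $V_P(h)=\mathrm{Var}_P(\psi(h))$ is minimized by $g(x)=(1-\pi(x))\mu(1,x)+\pi(x)\mu(0,x)$. For this choice, $\psi(g)=\Delta(X)+H(Y-\mu(T,X))$ is the uncentered efficient influence function, and

$$V_{\rm eff}(P)=V_P(g)=\mathbb E(H^2v(T,X))+\mathrm{Var}(\Delta(X)) \tag{2.2}$$

is the bound of Hahn (1998).

2.3. **Priors and Posteriors.** As in Leonard (1978) and Lenk (1988), a bounded function $w(y,t,x)$ defines the conditional density

$$p_w(y|t,x)=\frac{e^{w(y,t,x)}}{\int e^{w(y',t,x)}\,d\nu(y')}.$$

We write $\mu_w$, $v_w$, $\Delta_w$ and $g_w$ for the quantities derived from it. Together with $\pi$ and a covariate distribution $F$, it defines a distribution $Q$ of the data, with $\tau(Q)=\int\Delta_w\,dF$.

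Under all priors in this paper, $F$ is independent of $w$ and follows a Dirichlet process with a fixed finite base measure $a$. We use the standard version $\Pi_n$ of the posterior (cf. Ray and van der Vaart, 2020). Under $\Pi_n$, $F$ and $w$ remain independent, $F$ is a Dirichlet process with base measure $a+\sum_i\delta_{X_i}$, and the prior of $w$ is reweighted by $\prod_ip_w(Y_i|T_i,X_i)$.

The credible interval $I_n$ runs from the $\alpha/2$ to the $1-\alpha/2$ posterior quantile of $\tau(Q)$. Its length is $|I_n|$, and $c_\alpha=\Phi^{-1}(1-\alpha/2)$ is the normal critical value.

2.4. **The Nested Random Effects Prior.** Fix sets $B_1,B_2,\ldots$ that generate the $\sigma$-field of $\mathcal X$. For $k\ge0$, let $\mathcal A_k$ be the partition of $\mathcal X$ generated by $B_1,\ldots,B_k$ and the value of $\lfloor2^k\pi(x)\rfloor$. These partitions are nested, $\mathcal A_k$ has at most $4^k$ strata, and $\pi$ varies by at most $2^{-k}$ within each of them. Let $A_k(x)$ be the stratum in $\mathcal A_k$ that contains $x$. We propose the prior

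$$w(y,t,x)=\lambda Hy+\kappa H^2y^2+b(x)H^2y+u(y,t,x), \tag{2.3}$$

where $H=H(t,x)$ and

$$b(x)=\sum_{k=0}^\infty\frac{\beta_{k,A_k(x)}}{\sqrt{k!}},\qquad u(y,t,x)=\sum_{k=0}^\infty\sum_{l=1}^{k+1}\frac{\zeta_{k,A_k(x),t,l}}{\sqrt{k!}}\,y^l.$$

All coefficients are independent. The coefficient $\lambda$ has density proportional to $\exp(-|\lambda|^{3/2})$, the coefficients $\kappa$ and $\beta$ are standard normal, and each $\zeta$ has density proportional to $\exp(-\cosh\zeta)$.

The first term in (2.3) centers the posterior. It is the covariate used by Scharfstein et al. (1999), Bang and Robins (2005) and Ray and van der Vaart (2020). The second and third terms control the spread. Their weight $H^2$ also appears in frequentist adjustments that target the variance directly (Rubin and van der Laan, 2008; Cao et al., 2009). The last term makes the model nonparametric. Its light tails ensure that it is learned more slowly than $b$. Regularizing a prognostic function less than the rest of the model is an idea also found in Hahn et al. (2020).

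## 3. THEORETICAL RESULTS

We now state the frequentist properties of the posterior under the prior (2.3).

3.1. **Regularity Conditions.** We consider two classes of distributions within the model of Section 2.1:

$$\mathcal P=\{P:\mathbb E(\log p(Y|T,X))<\infty\},\qquad\mathcal P_\delta=\{P:\delta\le p\le1/\delta\},\quad\delta\in(0,1).$$

The expectation that defines $\mathcal P$ is the average relative entropy of the conditional outcome distribution with respect to $\nu$. It is always finite if $\nu$ has finite support. For binary outcomes, $\mathcal P$ thus contains every distribution, and $\mathcal P_\delta$ only keeps $\mu$ away from zero and one. Neither class restricts the covariate distribution or requires continuity of any function.

3.2. **Efficiency and Uniform Coverage.** Let $d_{BL}$ be the bounded Lipschitz metric for weak convergence, and let $\mathcal L_n(\cdot)$ denote a posterior distribution.

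**Theorem 1.** *Consider the model of Section 2.1 and the prior (2.3).*

*(i) The posterior is consistent at every $P\in\mathcal P$. That is, for every $\eta>0$ and every bounded measurable $f$ on $\mathcal X$,*

$$\Pi_n\Big(\mathbb E\!\int|p_w-p|\,d\nu+\Big|\int f\,dF-Pf\Big|>\eta\Big)=o_P(1),$$

*where the expectation is over $(T,X)$ under $P$.*

*(ii) For every $P\in\mathcal P$,*

$$d_{BL}\Big(\mathcal L_n\big(\sqrt n(\tau(Q)-\mathbb P_n\psi(g))\big),\,N(0,V_{\rm eff}(P))\Big)=o_P(1).$$

*If $V_{\rm eff}(P)>0$, then $P(\tau(P)\in I_n)\to1-\alpha$ and $\sqrt n|I_n|=2c_\alpha V_{\rm eff}(P)^{1/2}+o_P(1)$.*

*(iii) For every $\delta\in(0,1)$,*

$$\liminf_{n\to\infty}\ \inf_{P\in\mathcal P_\delta}P(\tau(P)\in I_n)\ge1-\alpha.$$

*(iv) Let $V_k(P)$ be the minimum of $V_P(h)$ over all $h$ that are constant on the strata in $\mathcal A_k$. For every $\delta\in(0,1)$, $k\ge0$ and $\eta>0$,*

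$$\sup_{P\in\mathcal P_\delta}P\big(\sqrt n|I_n|>2c_\alpha V_k(P)^{1/2}+\eta\big)\to0.$$

*Parts (iii) and (iv) also hold uniformly over all propensity scores with values in $[\epsilon,1-\epsilon]$, each used with its own prior (2.3).*

Part (ii) says that the posterior reproduces the inference of an analyst who knows the outcome regression. Part (i) shows that it does so while learning the whole data distribution. Parts (iii) and (iv) give the kind of guarantee that Robins and Ritov (1997) ask for: uniformly valid intervals of length $O_P(n^{-1/2})$ without smoothness. They do not conflict with the negative result of that paper, because our prior uses $\pi$.

Since $h=0$ is allowed in (iv), the credible interval is asymptotically no longer than the one based on inverse probability weighting. Note also that (iii) is only an inequality. It leaves room for over-coverage along sequences of distributions that become harder to learn as $n$ grows.

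3.3. **The Role of the Propensity Score.** The link to Rothe's estimator is the identity

$$\tau(Q)=\mathbb P_n\psi(g_w)+\frac{U(w)}{\sqrt n}+\int\Delta_w\,d(F-\mathbb P_n),\qquad U(w)=\sqrt n\,\mathbb P_n\big[H(\mu_w(T,X)-Y)\big]. \tag{3.1}$$

The first term is the efficient influence function estimator computed from the draw $\mu_w$. The statistic $U(w)$ is proportional to the derivative of the log-likelihood with respect to $\lambda$. This makes its posterior distribution approximately normal with mean zero, however poorly the model fits. The last term is Bayesian bootstrap noise. By (2.1), the first term is well behaved if $g_w$ varies little around some nonrandom function, which need not be close to $g$.

## 4. GENERAL SERIES PRIORS

This section makes the preceding argument precise for a class of priors that includes (2.3). It then isolates the property of (2.3) that leads to uniform coverage.

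4.1. **Notation and Assumptions.** We impose the following condition on the prior.

**Assumption 1.** *Under the prior, $w=\sum_{j\ge0}z_j\phi_j$, where $\phi_0=Hy$ and $\|\phi_j\|_\infty\le Bj^{-12}$ for $j\ge1$ and a constant $B$. The $z_j$ are independent with densities proportional to $e^{-\omega_j}$. The function $\omega_0(z)$ is $|z|^{3/2}$ or $z^2/2$, and for $j\ge1$ the function $\omega_j(z)$ is $z^2/2$ or $\cosh z-1$.*

We have not tried to optimize the exponent 12. Put $m=\lceil n^{1/10}\rceil$. For $z\in\mathbb R^m$, let $w_z=\sum_{j<m}z_j\phi_j$, and use the subscript $z$ in place of $w_z$. Define

$$J(z)=P\ell_z+\Omega(z)/n,\qquad\ell_z=-\log p_z,\qquad\Omega(z)=\sum_{j<m}\omega_j(z_j).$$

The function $J$ is differentiable, strictly convex and coercive. Let $\bar z$ be its minimizer, and write $\bar p$, $\bar\mu$, $\bar v$, $\bar\Delta$ and $\bar g$ for the associated quantities. The *fitted distribution* $\bar P$ combines the true distribution of $(T,X)$ with the conditional density $\bar p$. These objects are nonrandom and depend on $n$ and $P$. The first-order conditions are

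$$\omega_j'(\bar z_j)=n\,(P-\bar P)\phi_j,\qquad j<m. \tag{4.1}$$

4.2. **The Limit of the Posterior.** The next result allows the true distribution to change with the sample size, and does not require $\bar P$ to approach it.

**Theorem 2.** *Suppose that Assumption 1 holds. Let $P$, $\pi$ and the pairs $(\phi_j,\omega_j)$, $j\ge1$, vary with $n$, with $\epsilon$ and $B$ fixed and $\mathbb E(\log p(Y|T,X))\le M$ for a constant $M$. If $\omega_0(z)=z^2/2$, suppose also that $\bar z_0=o(\sqrt n)$. Then $\Pi_n(\mathbb E\int|p_w-\bar p|\,d\nu>\eta)=o_P(1)$ for every $\eta>0$, and*

$$d_{BL}\Big(\mathcal L_n\big(\sqrt n(\tau(Q)-\mathbb P_n\psi(\bar g))\big),\,N(0,V_{\rm eff}(\bar P))\Big)=o_P(1).$$

The posterior is thus centered at an unbiased statistic with variance $V_P(\bar g)/n$, while its own spread corresponds to the variance $V_{\rm eff}(\bar P)/n$. The two agree in the limit if the model eventually fits. Write $\mathcal K(p,p')=\mathbb E\int p\log(p/p')\,d\nu$, with the expectation taken over $(T,X)$.

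**Assumption 2.** *The infimum of $\mathcal K(p,p_w)$ over finite linear combinations $w$ of $\phi_1,\phi_2,\ldots$ is zero.*

**Corollary 1.** *For a fixed prior and a fixed $P\in\mathcal P$ that satisfy Assumptions 1–2, the conclusions of Theorem 1(i)–(ii) hold.*

No approximation rate is required here. The same is true if the propensity score is only known up to an error of parametric order.

**Corollary 2.** *Corollary 1 remains valid if $\phi_0$ is constructed from a nonrandom function $\pi_n$ in place of $\pi$, where $\pi_n$ takes values in $[\epsilon,1-\epsilon]$ and $\mathbb E((\pi_n(X)-\pi(X))^2)=O(1/n)$.*

By conditioning, this covers observational studies with unconfounded assignment in which the propensity score is estimated at this rate from an independent sample.

4.3. **Ordering the Two Variances.** Uniform coverage depends on how the two variances compare when $\bar P$ is far from $P$. For the prior (2.3), they are asymptotically ordered.

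**Proposition 1.** *The prior (2.3), with its terms ordered by the level $k$, satisfies Assumption 1 with $B$ depending only on $\epsilon$. For every fixed $k$ and $\delta$,*

$$V_P(\bar g)-o(1)\le V_{\rm eff}(\bar P)\le V_k(P)+o(1),$$

*uniformly over $P\in\mathcal P_\delta$ and over propensity scores with values in $[\epsilon,1-\epsilon]$.*

The idea behind the first inequality is as follows. Because of the terms in $\lambda$ and $\kappa$, the difference $V_{\rm eff}(\bar P)-V_P(\bar g)$ is approximately $2\mathbb E(H^2\bar g\,(g-\bar g))$. We therefore need the fitted adjustment to be nonnegatively correlated with its own residual. By (4.1), each random effect $\beta$ has the sign of the weighted residual in its stratum. Since $\bar g$ is increasing in $b$, each level of the hierarchy contributes a term of the right sign.

## 5. GAUSSIAN PROCESS PRIORS

We now consider a more familiar specification. Let the outcome be binary, let $\mathcal X=[0,1]^d$, and take the prior

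$$\operatorname{logit}\mu(t,x)=W_t(x)+\lambda H(t,x). \tag{5.1}$$

Here $\lambda$ is standard normal, $W_0$ and $W_1$ are centered Gaussian processes with covariance $\exp(-\|x-x'\|^2/2)$, and all three are independent. This is a version of the prior of Ray and van der Vaart (2020) with a fixed squared exponential kernel.

**Corollary 3.** *For binary outcomes and the prior (5.1), the conclusions of Theorem 1(i)–(ii) hold for every covariate distribution on $[0,1]^d$ and every measurable $\mu$ with values in $[0,1]$.*

With a known propensity score and a sufficiently smooth prior, the requirement that the true regression have more than $d/2$ derivatives can thus be dropped entirely. The approximation is not uniform, however, even in a simple stratified design.

**Proposition 2.** *Let $\epsilon<1/2$. Divide $[0,1]^2$ into three rectangles that meet at a point, and let $\pi$ equal $\epsilon$, $1/2$ and $1-\epsilon$ on them. Under the prior (5.1),*

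$$\limsup_{n\to\infty}\ \inf_{P\in\mathcal P_\epsilon}P(\tau(P)\in I_n)\le2\Phi(6c_\alpha\sqrt\epsilon)-1.$$

The bound is below $1-\alpha$ for $\epsilon<1/36$, and tends to zero with $\epsilon$. For the same design and the same class of distributions, the prior (2.3) gives asymptotic coverage of at least $1-\alpha$.

## 6. CONCLUSIONS

Knowledge of the propensity score frees Bayesian inference on the average treatment effect from smoothness conditions, as it does frequentist inference. With bounded outcomes and strict overlap, one prior gives a consistent and efficient posterior at every distribution with finite relative entropy. It also gives uniformly valid credible intervals when the outcome density is bounded above and away from zero. Whether a prior can have these properties and also estimate rough regressions at the minimax rate remains open.

## A. PROOFS

We prove the results of Section 4 first, since Theorem 1 builds on them. Constants implicit in $\lesssim$ depend only on $\epsilon$, $B$, $M$, $\delta$, $\nu$ and $a$. Differentiating along the segment from $w$ to $w'$ shows that

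$$\|\log p_w-\log p_{w'}\|_\infty\le2\|w-w'\|_\infty,\qquad\sup_{t,x}\int|p_w-p_{w'}|\,d\nu\le2\|w-w'\|_\infty. \tag{A.1}$$

A.1. **Proof of Theorem 2.**

*Step 1: Truncation.* Let $r=\sum_{j\ge m}z_j\phi_j$ and $c_n=2n\sum_{j\ge m}\|\phi_j\|_\infty\lesssim nm^{-11}\to0$. By Jensen's inequality, the prior mean of $e^{2n\|r\|_\infty}$ is at most the largest prior mean of $e^{c_n|z_j|}$, which tends to one.

Let $\tilde\Pi_n$ be the posterior obtained when $r$ is omitted from the likelihood. Under $\tilde\Pi_n$, the function $r$ keeps its prior distribution. By (A.1), $d\Pi_n/d\tilde\Pi_n$ is proportional to $e^\xi$ for some $\xi$ with $|\xi|\le2n\|r\|_\infty$. Hence $\int|e^\xi-1|\,d\tilde\Pi_n\to0$, and the total variation distance between the two posteriors tends to zero uniformly in the data.

Moreover, $\sqrt n\|r\|_\infty\to0$ in $\tilde\Pi_n$-probability, so by (A.1) we may also omit $r$ from $p_w$ and $\tau(Q)$. From now on, $z\in\mathbb R^m$, and $\Pi_n$ has density proportional to $e^{-n\hat J(z)}$ in $z$, where $\hat J(z)=\mathbb P_n\ell_z+\Omega(z)/n$. We write $\Pi_n[\cdot]$ for posterior expectations.

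*Step 2: Bounds near $\bar z$.* Put $\gamma=n^{-1/9}$ and $Z_n=\{z:J(z)\le J(\bar z)+\gamma\}$. We have $J(\bar z)\le J(0)=0$ and

$$P\ell_z=\mathcal K(p,p_z)-P\log p\ge-M.$$

Every $z\in Z_n$ therefore satisfies

$$P\ell_z\le1,\qquad\Omega(z)\lesssim n,\qquad\max_j|z_j|\lesssim n^{2/3},\qquad\|\ell_z\|_\infty\lesssim n^{2/3}. \tag{A.2}$$

Apply the entropy inequality $\int fp\,d\nu\le\int p\log p\,d\nu+\log\int e^fd\nu$ to $f=(\log p_z)_+$. This gives $P(\log p_z)_+\le M+\log2$. Thus $P|\ell_z|\lesssim1$ and $P\ell_z^2\lesssim n^{2/3}$ on $Z_n$.

Since $\nabla J(\bar z)=0$, the difference $J(z)-J(\bar z)$ is the sum of the Bregman divergences of the convex summands of $J$:

$$J(z)-J(\bar z)=\mathcal K(\bar p,p_z)+\frac1n\sum_{j<m}\big[\omega_j(z_j)-\omega_j(\bar z_j)-\omega_j'(\bar z_j)(z_j-\bar z_j)\big]. \tag{A.3}$$

All terms on the right are nonnegative. Let $e_z(x)=\sum_t\int|p_z(y|t,x)-\bar p(y|t,x)|\,d\nu(y)$. Pinsker's inequality and overlap give

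$$\sup_{z\in Z_n}Pe_z^2\lesssim\gamma. \tag{A.4}$$

Next, consider functions $f_z$, $z\in Z_n$, with $\|f_z-f_{z'}\|_\infty\lesssim\max_j|z_j-z_j'|$, $\|f_z\|_\infty\le G$ and $Pf_z^2\le\sigma^2$. By (A.2), $Z_n$ has a $1/n$-net whose log-cardinality is $\lesssim D=m\log n$. The maximal inequality for finite classes (van der Vaart, 1998, Lemma 19.33) then gives

$$\mathbb E\sup_{z\in Z_n}|(\mathbb P_n-P)f_z|\lesssim\sigma\sqrt{D/n}+GD/n+1/n.$$

We apply this to $\ell_z$, to $\psi(g_z)-\psi(\bar g)$ and to $e_z$. All three satisfy the Lipschitz condition by (A.1), and the last two are bounded by a multiple of $e_z$. We obtain

$$\sup_{Z_n}|\hat J-J|=O_P\big(n^{-7/60}\sqrt{\log n}\big)=o_P(\gamma), \tag{A.5}$$

$$\sup_{Z_n}\sqrt n\,\big|\mathbb P_n(\psi(g_z)-\psi(\bar g))\big|=O_P\big(\sqrt{\gamma D}+D/\sqrt n\big)=o_P(1), \tag{A.6}$$

$$\sup_{Z_n}\mathbb P_ne_z=o_P(1). \tag{A.7}$$

In (A.6) we used that $P(\psi(g_z)-\psi(\bar g))=0$ by (2.1).

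*Step 3: Concentration.* The function $\Gamma(z)=n(\hat J(z)-\hat J(\bar z))$ is convex and vanishes at $\bar z$. Consider the event $\sup_{Z_n}|\hat J-J|\le\gamma/4$, whose probability tends to one by (A.5). If $z\notin Z_n$, the segment from $\bar z$ to $z$ contains a point $z'$ with $J(z')=J(\bar z)+\gamma$. Hence $\Gamma(z)\ge\Gamma(z')\ge n\gamma/2$.

Convexity also gives $\Gamma((z+\bar z)/2)\le\Gamma(z)/2$. A change of variables then yields $\int e^{-\Gamma/2}dz\le2^m\int e^{-\Gamma}dz$. On the event considered,

$$\Pi_n(Z_n^c)\le e^{-n\gamma/4}\,\frac{\int e^{-\Gamma/2}dz}{\int e^{-\Gamma}dz}\le2^me^{-n\gamma/4}, \tag{A.8}$$

which vanishes faster than any power of $n$. Together with (A.4), this proves the first claim of the theorem.

*Step 4: Posterior normality of $U$.* We integrate by parts under the posterior, a device also used by Woodroofe (1992). Let $\partial_0$ denote the derivative with respect to $z_0$, and put $S(z)=\mathbb P_n[H^2v_z]$. With $U$ as in (3.1),

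$$\partial_0(n\hat J)=\sqrt n\,U+\omega_0'(z_0),\qquad\partial_0U=\sqrt n\,S.$$

The posterior density decays faster than exponentially. Therefore

$$\Pi_n[\partial_0f]=\Pi_n\big[f\cdot(\sqrt n\,U+\omega_0'(z_0))\big] \tag{A.9}$$

for $f=z_0$ and for $f=e^{isU}$, $s\in\mathbb R$.

We first show that

$$\Pi_n[|\omega_0'(z_0)|]=o_P(\sqrt n). \tag{A.10}$$

Let $q\in\{3/2,2\}$ be the exponent in $\omega_0$. If $q=3/2$, then $|\omega_0'(z_0)|\lesssim n^{1/3}$ on $Z_n$ by (A.2). If $q=2$, then $|\omega_0'(z_0)|\le|\bar z_0|+\sqrt{2n\gamma}=o(\sqrt n)$ on $Z_n$ by (A.3). For the complement, take $f=z_0$ in (A.9) and use $|\sqrt nU|\le n/\epsilon$ to get

$$\Pi_n[|z_0|^q]\le1+(n/\epsilon)\,\Pi_n[|z_0|^q]^{1/q}.$$

It follows that $\Pi_n[|z_0|^q]^{1/q}\lesssim n^{1/(q-1)}$, and hence $\Pi_n[\omega_0'(z_0)^2]\lesssim n^2$. By the Cauchy–Schwarz inequality and (A.8), the contribution of $Z_n^c$ is negligible. This proves (A.10).

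Let $\bar S=\mathbb E(H^2\bar v)$. Since $S$ is bounded, (A.7), (A.8) and Chebyshev's inequality give $\Pi_n[|S-\bar S|]=o_P(1)$. Put $\varphi(s)=\Pi_n[e^{isU}]$. Taking $f=e^{isU}$ in (A.9) shows that

$$|\varphi'(s)+s\bar S\varphi(s)|\le|s|\,\Pi_n[|S-\bar S|]+n^{-1/2}\Pi_n[|\omega_0'(z_0)|].$$

Integrating the derivative of $\varphi(s)e^{s^2\bar S/2}$, we find that $\varphi(s)=e^{-s^2\bar S/2}+o_P(1)$, uniformly over $s$ in bounded sets.

*Step 5: The covariate distribution.* Under the posterior, $F$ can be represented as

$$F=\frac{E_0F_0+\sum_iE_i\delta_{X_i}}{E_0+\sum_iE_i}. \tag{A.11}$$

Here $E_1,\ldots,E_n$ are standard exponential, $E_0$ is gamma distributed with shape $a(\mathcal X)$, and $F_0$ is a draw from the prior. These variables are independent of each other and of $z$. Since $|\Delta_z|\le1$,

$$\sqrt n\int\Delta_z\,d(F-\mathbb P_n)=\frac1{\sqrt n}\sum_{i=1}^n(E_i-1)\big(\Delta_z(X_i)-\mathbb P_n\Delta_z\big)$$

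up to a term that vanishes in conditional probability, uniformly over $z$ and the data. By a Taylor expansion, the conditional characteristic function of the left side is $e^{-s^2\hat\sigma_z^2/2}+o(1)$, where $\hat\sigma^2_z$ is the sample variance of $\Delta_z$. This holds uniformly over $z$, the data and bounded sets of $s$. By (A.7), $\hat\sigma_z^2=\mathrm{Var}(\bar\Delta(X))+o_P(1)$ uniformly on $Z_n$.

Now combine this with (3.1), (A.6), (A.8) and Step 4. The posterior characteristic function of $\sqrt n(\tau(Q)-\mathbb P_n\psi(\bar g))$ equals

$$\exp\big(-s^2[\bar S+\mathrm{Var}(\bar\Delta(X))]/2\big)+o_P(1),$$

uniformly over bounded sets of $s$. By (2.2), the term in square brackets is $V_{\rm eff}(\bar P)$, which is bounded. Lévy's continuity theorem, applied along subsequences, completes the proof. □

A.2. **Proof of Corollary 1.** The vector $\bar z$ minimizes $\mathcal K(p,p_z)+\Omega(z)/n$. Every fixed finite combination of the $\phi_j$ is feasible for large $n$, and its penalty is $O(1/n)$. Assumption 2 therefore implies

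$$\mathcal K(p,\bar p)+\Omega(\bar z)/n\to0. \tag{A.12}$$

In particular, $\bar z_0=o(\sqrt n)$ if $\omega_0$ is quadratic, so Theorem 2 applies.

By Pinsker's inequality and overlap, $\mathbb E\int|\bar p-p|\,d\nu\to0$, $P(\bar g-g)^2\to0$ and $V_{\rm eff}(\bar P)\to V_{\rm eff}(P)$. Consistency for $p$ follows from Theorem 2, and consistency for $F$ from (A.11). The statistic $\sqrt n\,\mathbb P_n(\psi(\bar g)-\psi(g))$ has mean zero by (2.1) and vanishing variance, which gives the normal limit.

If $V_{\rm eff}(P)>0$, the endpoints of $I_n$ are thus $\mathbb P_n\psi(g)\pm c_\alpha(V_{\rm eff}(P)/n)^{1/2}+o_P(n^{-1/2})$. The remaining claims follow from the central limit theorem. □

A.3. **Proof of Corollary 2.** Define $H_n$ like $H$, with $\pi_n$ in place of $\pi$. Identity (3.1) holds with $H_n$ in place of $H$, and with $\psi_{n,z}=\Delta_z+H_n(Y-\mu_z)$ in place of $\psi(g_z)$. The proof of Theorem 2 uses only the boundedness of $H_n$, except for the centering in (A.6) and the final identification of the variance. Also, (A.12) still holds, because Assumption 2 does not involve $\phi_0$.

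By (A.4), (A.12) and the Cauchy–Schwarz inequality,

$$\sup_{z\in Z_n}|P\psi_{n,z}-\tau(P)|=\sup_{z\in Z_n}\big|\mathbb E\big((H_n-H)(\mu-\mu_z)\big)\big|=o(n^{-1/2}),$$

so (A.6) remains valid. The variance $\mathbb E(H_n^2\bar v)+\mathrm{Var}(\bar\Delta)$ converges to $V_{\rm eff}(P)$. Finally, $\sqrt n\,\mathbb P_n(\psi_{n,\bar z}-\psi(g))$ has vanishing mean and variance. The proof concludes as in Section A.2. □

A.4. **Proof of Proposition 1.** List the terms in $\lambda$ and $\kappa$ first and the others by level. The number of terms up to level $k$ is $\lesssim5^k$, and those at level $k$ are bounded by $\epsilon^{-2}/\sqrt{k!}$. This verifies Assumption 1.

In the rest of the proof, $\lambda,\kappa,\beta,\zeta,b$ and $u$ denote values at $\bar z$, and coefficients outside the first $m$ are set to zero. All bounds are uniform in $P\in\mathcal P_\delta$ and in $\pi$. The bound $\Omega(\bar z)\lesssim n$ in (A.2) applies with $M=\log(1/\delta)$, and gives

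$$|\lambda|\lesssim n^{2/3},\qquad|\kappa|+\max|\beta|\lesssim\sqrt n,\qquad\max|\zeta|\lesssim\log n. \tag{A.13}$$

*Step 1: Matched moments.* Define a signed measure on $\mathcal X$ by

$$R(A)=(P-\bar P)\big[H^2Y\,\mathbf 1\{X\in A\}\big].$$

Its density with respect to the covariate distribution is bounded by $\epsilon^{-2}$ in absolute value. By (4.1) and (A.13), both $(P-\bar P)[HY]$ and $(P-\bar P)[H^2Y^2]$ are $O(n^{-1/2})$. Since $(T,X)$ has the same distribution under $P$ and $\bar P$, expanding $\psi(h)^2$ shows that

$$V_{\bar P}(h)-V_P(h)=2\int h\,dR+O(n^{-1/2}), \tag{A.14}$$

uniformly over $h:\mathcal X\to[0,1]$. For every $\beta_{k,A}$ among the first $m$ coefficients, (4.1) reads

$$\beta_{k,A}=nR(A)/\sqrt{k!}. \tag{A.15}$$

Let $L=\lceil2\log_2\log n\rceil$. Then $2^{-L}\le(\log n)^{-2}$ and $5^L\sqrt{L!}=n^{o(1)}$. For large $n$, all terms up to level $L$ are thus among the first $m$. By (A.13) and (A.15),

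$$\sum_{A\in\mathcal A_L}|R(A)|\lesssim4^L\sqrt{L!/n}\to0. \tag{A.16}$$

The minimum that defines $V_k(P)$ is attained at a function $h$ with values in $[0,1]$, since its values are weighted means of $Y$. Once $L\ge k$, (A.14) and (A.16) give $V_{\rm eff}(\bar P)\le V_{\bar P}(h)=V_k(P)+o(1)$. This is the second inequality of the proposition.

Since $V_{\rm eff}(\bar P)=V_{\bar P}(\bar g)$, the first inequality follows from (A.14) once we show that

$$\int\bar g\,dR\ge-o(1). \tag{A.17}$$

*Step 2: Sharper bounds on the coefficients.* We claim that

$$|\lambda|+|\kappa|+\mathbb E|b(X)|\lesssim\log n. \tag{A.18}$$

Step 2 of Section A.1 shows that $P|\ell_{\bar z}|\lesssim1$. Since $p\ge\delta$, this implies $\mathbb E\int|\ell_{\bar z}|\,d\nu\lesssim1$. The function $-\ell_{\bar z}$ is the sum of $(\lambda H+bH^2)y+\kappa H^2y^2$, a term that does not depend on $y$, and $u$. By (A.13), $\|u\|_\infty\lesssim\log n$.

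Suppose that $\nu$ has at least three support points. Then $1$, $y$ and $y^2$ are linearly independent in $L_1(\nu)$. Equivalence of norms on their span, together with $|H|\ge1$, yields

$$\mathbb E|\lambda+Hb(X)|+|\kappa|\lesssim\log n.$$

Since $\mathbb E(Hb(X))=0$, we get $|\lambda|\lesssim\log n$, and then $\mathbb E|b(X)|\lesssim\log n$.

If $\nu$ has two support points, then $y^2=c_0+c_1y$ on the support for some constants $c_0,c_1$. In this case we add $c_1\kappa$ to the level-zero term of $b$ and set $\kappa=0$. This changes neither $\bar p$ nor the terms of $b$ at levels $k\ge1$. The same argument, applied to the functions $1$ and $y$, then gives (A.18).

*Step 3: Within a stratum, $\bar g$ is nearly a monotone function of $b$.* For each $A\in\mathcal A_L$, fix a point $x_A\in A$. Let $G_A(s)$ be the value that $\bar g(x_A)$ takes when the number $b(x_A)$ in (2.3) is replaced by $s$. In each treatment arm, the derivative of the conditional mean with respect to $s$ is $H^2$ times the conditional variance. Hence $G_A$ is nondecreasing, with values in $[0,1]$.

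Within $A$, the functions $\pi$, $H(t,\cdot)$ and $H(t,\cdot)^2$ vary by $\lesssim2^{-L}$. The function $u(y,t,\cdot)$ varies by at most

$$2\max|\zeta|\sum_{k>L}\frac{k+1}{\sqrt{k!}}\lesssim2^{-L}\log n.$$

By (A.1), it follows that for $x\in A$,

$$|\bar g(x)-G_A(b(x))|\lesssim2^{-L}\big(|\lambda|+|\kappa|+|b(x)|+\log n\big).$$

Using (A.18) and the bounded density of $R$, we conclude that

$$\int\bar g\,dR=\int G_{A_L(x)}(b(x))\,dR(x)+O(1/\log n). \tag{A.19}$$

*Step 4: Each finer level contributes a nonnegative term.* Let $b_k$ be the sum of the terms of $b$ up to level $k$. For $k\ge L$, put

$$N_k=\int G_{A_L(x)}(b_k(x))\,dR(x).$$

Fix $k>L$ and a stratum $A'\in\mathcal A_k$, and let $A\in\mathcal A_L$ contain it. Both $b_k$ and $b_{k-1}$ are constant on $A'$. The contribution of $A'$ to $N_k-N_{k-1}$ is therefore

$$\big[G_A(b_k)-G_A(b_{k-1})\big]\,R(A').$$

By (A.15), the increment $b_k-b_{k-1}$ on $A'$ equals $nR(A')/k!$ if its coefficient is among the first $m$. Otherwise it is zero. Since $G_A$ is nondecreasing, the contribution is nonnegative in both cases. Thus $N_k\ge N_{k-1}$.

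Only finitely many coefficients are nonzero, so the integral on the right of (A.19) equals $N_k$ for large $k$, and is at least $N_L$. The integrand of $N_L$ is constant on the strata in $\mathcal A_L$ and lies in $[0,1]$. Hence $N_L\to0$ by (A.16). This proves (A.17). □

A.5. **Proof of Theorem 1.** For (i) and (ii), by Proposition 1 and Corollary 1 it suffices to verify Assumption 2 for every $P\in\mathcal P$.

Let $f$ be $\log p$ truncated to the interval $[-N,N]$. Then $\int e^fd\nu\le1+e^{-N}$, and so

$$\mathcal K(p,p_f)\le P(\log p-f)+e^{-N}.$$

The right side tends to zero as $N\to\infty$, because $P|\log p|<\infty$. Moreover, if $f_i$ is a uniformly bounded sequence that converges to $f$ in measure under the product of $\nu$ and the distribution of $(T,X)$, then $\mathcal K(p,p_{f_i})\to\mathcal K(p,p_f)$ by bounded convergence.

Now consider the linear span of the functions $y^l\mathbf 1\{t=s,\,x\in A\}$, for $l\ge0$, $s\in\{0,1\}$ and $A\in\bigcup_k\mathcal A_k$. It is an algebra of bounded functions that contains the constants and generates the $\sigma$-field. It is therefore dense in $L_2$ of any probability measure. Composing its elements with polynomial approximations of the truncation map shows that it contains a sequence $f_i$ as above. The terms with $l=0$ do not affect $p_{f_i}$, and the others are finite combinations of the terms of $u$. This verifies Assumption 2.

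For (iii) and (iv), take any sequence of propensity scores with values in $[\epsilon,1-\epsilon]$ and of corresponding distributions $P\in\mathcal P_\delta$. Passing to a subsequence, we may assume that $V_P(\bar g)\to V$ and $V_{\rm eff}(\bar P)\to\bar V$. Since $p\ge\delta$, we have $V_P(\bar g)\ge V_{\rm eff}(P)\ge\delta\,\mathrm{Var}_\nu(Y)$. Together with Proposition 1, this gives $\bar V\ge V>0$.

Theorem 2 applies with $\omega_0(z)=|z|^{3/2}$, so the endpoints of $I_n$ are

$$\mathbb P_n\psi(\bar g)\pm c_\alpha\sqrt{\bar V/n}+o_P(n^{-1/2}).$$

By (2.1) and the central limit theorem for bounded triangular arrays, $\sqrt n(\mathbb P_n\psi(\bar g)-\tau(P))$ converges in distribution to $N(0,V)$. The coverage probability thus converges to

$$2\Phi\big(c_\alpha\sqrt{\bar V/V}\big)-1\ge1-\alpha.$$

Also, $\sqrt n|I_n|=2c_\alpha\sqrt{\bar V}+o_P(1)$, and $\bar V\le V_k(P)+o(1)$ by Proposition 1. Since the sequence was arbitrary, (iii) and (iv) follow. □

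A.6. **Proof of Corollary 3.** The process $W_t$ is a series with independent standard normal coefficients in the functions $e_\iota(x)=e^{-\|x\|^2/2}x^\iota/\sqrt{\iota!}$, where $\iota$ ranges over multi-indices. Ordered by degree, their sup-norms on $[0,1]^d$ decay faster than any power of the index. Assumption 1 therefore holds with the terms $y\mathbf 1\{t=s\}e_\iota(x)$.

The span of the $e_\iota$ is uniformly dense in the continuous functions. By Lusin's theorem, every bounded measurable function of $x$ is then a limit in measure of a uniformly bounded sequence from this span. For binary $y$, every function of $(y,t,x)$ has the form $f_0(t,x)+yf_1(t,x)$, and $f_0$ does not affect the density. Assumption 2 follows as in Section A.5. Every distribution belongs to $\mathcal P$, so Corollary 1 applies. □

A.7. **Proof of Proposition 2.** Let $x_0$ be the point where the rectangles meet. At sample size $n$, let $X$ take one value in each rectangle, all within distance $1/n$ of $x_0$. Give the two points with $\pi\in\{\epsilon,1-\epsilon\}$ probability $\epsilon/2$ each, and set $\mu=1/2$ there in both arms. Give the third point probability $1-\epsilon$, and set $\mu=\epsilon$ there in both arms. This distribution belongs to $\mathcal P_\epsilon$ and has $\tau(P)=0$. By (2.2), $V_P(\bar g)\ge V_{\rm eff}(P)\ge1/4$.

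Put $\rho=\mathbb E(Y)\le3\epsilon/2$, and let $p^*$ be the Bernoulli density with mean $\rho$. By the symmetry of the design, $\mathbb E((Y-\rho)\mathbf 1\{T=t\})=0$ for $t=0,1$. By (2.1), $\mathbb E(H(Y-\rho))=0$. Consequently, every density $\tilde p$ with log-odds of the form $a_t+\lambda H$ satisfies

$$-P\log\tilde p=-P\log p^*+\mathcal K(p^*,\tilde p).$$

For $z$ with $\Omega(z)\lesssim n$, let $\tilde p_z$ be obtained from $p_z$ by replacing $W_t(x)$ with $W_t(x_0)$. We have

$$\sum_\iota(e_\iota(x)-e_\iota(x_0))^2=2-2e^{-\|x-x_0\|^2/2}\le\|x-x_0\|^2.$$

By the Cauchy–Schwarz inequality, the replacement changes the log-odds by $O(n^{-1/2})$ on the support of $X$. Therefore

$$J(z)=-P\log p^*+\mathcal K(p^*,\tilde p_z)+\Omega(z)/n+O(n^{-1/2}).$$

There is a fixed $z$, using only the two terms with $\iota=0$, for which $\tilde p_z=p^*$. Comparing it with $\bar z$ shows that $\Omega(\bar z)=o(n)$, and that $\bar\mu\to\rho$ in both arms at all three points.

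Theorem 2 thus applies, and

$$V_{\rm eff}(\bar P)\to\rho(1-\rho)\Big(\frac1{1-\epsilon}+4(1-\epsilon)\Big)\in(0,9\epsilon].$$

Along subsequences, the coverage probability converges as in Section A.5 to $2\Phi(c_\alpha\sqrt{\bar V/V})-1$, now with $\bar V/V\le36\epsilon$. □
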